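# Intercept Function Bidding with Heterogeneous Generators in Two-stage Electricity Market: Sharp Conditions for Equilibrium and for Day-ahead Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intercept function bidding has been proposed for two-stage electricity markets because it promises a stable outcome. However, the known equilibrium of the market without mitigation assumes identical generators and symmetric bids. We remove both assumptions in the model with quadratic costs, inelastic loads, and unrestricted quantities. An equilibrium exists if and only if the cheapest generator satisfies one explicit inequality, and the pure equilibrium is then unique and has a closed form. Existence holds for all cost profiles exactly when the day-ahead bid slope is at most the real-time slope, in which case most demand clears in real time. At every pure equilibrium, total generator profit exceeds its competitive level. We then compare social costs under a day-ahead market power mitigation (MPM) policy with exact default bids. Under the same slope condition and with $m$ loads, the policy leaves at most a fraction $4/(m+1)^2$ of the efficiency loss. Whenever the slope condition fails, there are markets with many generators in which the policy raises the social cost.

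## I. Introduction

Wholesale electricity is usually settled twice, a day before delivery and again in real time. Strategic generators and loads can use the first settlement to influence the second. System operators have therefore considered market power mitigation (MPM) policies that replace offers with cost-based default bids. To evaluate such a policy, one must know the outcome without it, in the so-called standard market.

Bansal, Chen, You, and Mallada [1] make this comparison when generators bid the intercept of a supply function and loads bid quantities. The operator fixes the supply function slopes, $b^d$ in day-ahead and $b^r$ in real time. Their theorem on the standard market [1, Thm. 3] gives a unique *symmetric* equilibrium for *identical* generators. Since a symmetric dispatch of identical generators is always efficient, this benchmark cannot show whether mitigation saves any cost. It also leaves open whether intercept bidding guarantees an equilibrium when costs differ.

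In this paper, we answer both questions for arbitrary quadratic cost coefficients, any $n\ge2$ generators, and any $m\ge1$ loads.

**Contributions:** Our results, all in the model of [1], are as follows.

1. *Standard Market:* We give a necessary and sufficient condition for existence, and we prove that the pure equilibrium is unique without assuming symmetry (Theorem 2). Existence for all cost profiles is equivalent to $b^d\le b^r$ (Corollary 1).

2. *Market Power:* At every pure equilibrium, total profit and total payment exceed their competitive levels, and the day-ahead share of demand is below $b^d/(b^d+b^r)$ (Theorem 3). Hence no slopes that guarantee an equilibrium for all costs can give a day-ahead majority.

3. *Day-ahead MPM:* If $b^d\le b^r$, exact default bids reduce the efficiency loss by a factor of at least $(m+1)^2/4$, and strictly so unless all costs are equal. For any $b^d>b^r$, the ranking is reversed in some markets with many generators (Theorem 5). The price of anarchy is infinite without the policy and equals $1+1/(4(m+1)^2)$ with it (Corollary 3).

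**Related Work:** The closest work is [1]. From it we take the model, the real-time subgame, and the day-ahead MPM equilibrium, which first appeared in [3]. The journal version [2] adds simultaneous mitigation of both stages and demand uncertainty. Our theorem-level comparisons are with [1], as we did not have the full text of [2]. For slope bidding, the closed-form Nash equilibria in [4], including the one quoted there from [5], also assume identical generators. We know of no earlier solution of the heterogeneous standard market with intercept bids.

The strategic effect of forward positions goes back to Allaz and Vila [6], and capacity limits can destroy symmetric equilibria in forward markets [7]. Here existence fails without capacity limits, through an incentive related to cross-market manipulation [8], [9]. Efficiency bounds for single-stage supply function bidding appear in [10], [11].

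**Paper Organization:** Section II recalls the model, and Section III solves the standard market. Section IV recalls the mitigated market, Section V compares the two, and Section VI concludes. Proofs are in the appendices.

*Notation:* We write $n=|\mathcal G|$ and $m=|\mathcal L|$. For weights $\sigma_j$ summing to one, $\mathrm{Var}_\sigma(z)=\sum_j\sigma_j\big(z_j-\sum_k\sigma_kz_k\big)^2$.

## II. Market Model

### A. Social Planner Problem

A set $\mathcal G$ of $n\ge2$ generators serves a set $\mathcal L$ of $m\ge1$ loads. Load $l$ has inelastic demand $d_l\ge0$, and $d=\sum_ld_l>0$. Generator $j$ has cost $\frac{c_j}{2}g_j^2$, where $0<c_1\le\dots\le c_n$. The planner minimizes $C=\sum_j\frac{c_j}2g_j^2$ subject to $\sum_jg_j=d$. With $S=\sum_jc_j^{-1}$, the optimal shares, price, and cost are

$$\sigma_j=c_j^{-1}/S,\qquad \lambda^*=d/S,\qquad C^*=d^2/(2S).$$

The *efficiency loss* of a dispatch is $\ell=C/C^*-1$.

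### B. Two-stage Market Mechanism

In stage $v\in\{d,r\}$, generator $j$ bids an intercept $\beta_j^v\in\mathbb R$ and load $l$ bids a quantity $d_l^v\in\mathbb R$. Given the slope $b^v>0$, the price $\lambda^v$ and the dispatch solve

$$g_j^v=b^v\lambda^v-\beta_j^v,\qquad \sum_jg_j^v=\sum_ld_l^v=:d^v.\tag{1}$$

The totals are $g_j=g_j^d+g_j^r$ and $d_l=d_l^d+d_l^r$, so a load makes no choice in real time. As in [1], there are no sign or capacity constraints.

### C. Participant Behavior

Generator $j$ maximizes $\pi_j=\lambda^dg_j^d+\lambda^rg_j^r-\frac{c_j}2g_j^2$, and load $l$ minimizes $\rho_l=\lambda^dd_l^d+\lambda^rd_l^r$. Total profit $\Pi=\sum_j\pi_j$ and total payment $P=\sum_l\rho_l$ satisfy $P=\Pi+C$.

With price-taking participants, both prices equal $\lambda^*$ and the dispatch is optimal [1, Thm. 1]. The competitive levels are thus $\Pi^*=C^*$ and $P^*=2C^*$. From now on, all participants are price-anticipating.

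### D. Market Equilibrium

**Definition 1.** A *Nash equilibrium* of the two-stage market is a subgame-perfect equilibrium of the game in which bids are simultaneous within each stage and the day-ahead outcome is observed before real time.

Equilibria are pure unless stated otherwise. In a *mixed* equilibrium, bids are randomized independently and have finite second moments.

## III. Equilibrium in Standard Market

### A. Nash Equilibrium

We work backward from real time. Define

$$a=\frac{b^r}{b^d},\quad r=\frac1{b^r(n-1)},\quad \gamma=\frac n{n-1},\quad w_j=\frac r{r+c_j}\in(0,1),\quad W=\sum_jw_j .$$

**Theorem 1** ([1, Thm. 2], in first-order form)**.** *After any day-ahead outcome, the real-time subgame has a unique equilibrium. It is determined by*

$$\lambda^r=c_jg_j+rg_j^r\quad(j\in\mathcal G),\qquad \sum_jg_j=d.\tag{2}$$

The day-ahead incentives are described by $K=1+(n-1)a$ and

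$$u_j=\gamma\Big(1-\frac{w_j}W\Big),\qquad \theta_j=(1+w_j)u_j-1,\qquad D_j=a+(1-w_j)\theta_j,$$

$$h_j=1-(1+w_j)u_j+\tfrac12w_j(1+w_j)u_j^2 .$$

**Theorem 2.** *The standard market has a Nash equilibrium if and only if*

$$b^r/b^d\ \ge\ h_1.\tag{3}$$

*In that case the equilibrium is unique. With*

$$\eta=\frac{a\sum_jw_j\big(1-(n-1)\theta_j\big)/D_j}{mn+\sum_j(K-w_j)/D_j},\qquad Z=\sum_j\frac{w_j(a+\theta_j+\eta)}{D_j},\tag{4}$$

*we have $D_j>0$ and $Z>0$, and the equilibrium is*

$$\begin{aligned}
&\lambda^r=\frac{rd}Z,\qquad \lambda^d=(1+\eta)\lambda^r,\qquad d_l^d=\frac1K\Big(d_l-\frac{n\eta d}Z\Big),\\
&g_j^d=\frac{\eta+w_j\theta_j}{D_j}\,\frac dZ,\qquad g_j^r=\frac{aw_j-(1-w_j)\eta}{D_j}\,\frac dZ,\qquad \beta_j^v=b^v\lambda^v-g_j^v .
\end{aligned}\tag{5}$$

*If (3) is strict, this is also the only mixed equilibrium. If (3) fails, no mixed equilibrium exists.*

Appendix A contains the proof. For identical generators, $u_j=1$, $\theta_j=w_j=w$, and $h_1=-w(1-w)/2<0$, so (3) is always strict. The equilibrium then has

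$$d^d=\frac{1+mw}{1+mw+a(n+m-1)}\,d,$$

in agreement with [1, Cor. 1]. Even in this case, Theorem 2 adds that there are no asymmetric or nondegenerate mixed equilibria.

Existence can fail because a generator with $w_j>W/n$ raises the real-time price when it sells less in day-ahead. If the day-ahead price responds weakly enough, the generator gains without bound by buying in day-ahead and reselling in real time. Condition (3) does not involve the loads. In particular, virtual bidders, modeled as loads with $d_l=0$ as in [12], cannot restore an equilibrium.

**Corollary 1.** *Fix $n$, $m$, the slopes, and $\bar\sigma\in[1/n,1)$. An equilibrium exists for every cost profile with largest competitive share $\sigma_1\le\bar\sigma$ if and only if*

$$\frac{b^r}{b^d}\ge\frac{n\bar\sigma-1}{n-1}.$$

*An equilibrium exists for every cost profile if and only if $b^d\le b^r$.*

The corollary is proved in Appendix B.

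### B. Load Allocation and Market Power

**Theorem 3.** *Whenever (3) holds, the equilibrium of the standard market satisfies*

$$d^d<\frac{b^d}{b^d+b^r}\,d,\qquad \lambda^r>\lambda^*,\qquad \Pi>\Pi^*,\qquad P>P^*.$$

Appendix C contains the proof. For identical generators, [1, Cor. 1] obtains a day-ahead majority by raising $b^d$. Theorem 3 shows that such a majority requires $b^d>b^r$, whatever the costs. By Corollary 1, every such choice leaves some cost profile without an equilibrium.

## IV. Equilibrium in Market with an MPM Policy

A real-time MPM policy moves all demand to real time [1, Thm. 5], so we follow [1] in comparing only the day-ahead policy with the standard market. Under this policy the operator imposes the exact default bids $g_j^d=\lambda^d/c_j$. Real-time bidding is unchanged, so (2) still holds. We restate the known equilibrium in our notation.

**Theorem 4** ([3]; [1, Thm. 7 and Table II])**.** *For every cost profile, the market with a day-ahead MPM policy has a unique Nash equilibrium. It satisfies $rg_j^r=w_j\lambda^*/(m+1)$ and*

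$$\ell^{\rm mpm}=\frac{\mathrm{Var}_\sigma(w)}{(m+1)^2},\qquad \frac{P^{\rm mpm}}{P^*}=1-\frac m{(m+1)^2}\sum_j\sigma_j(1-w_j).\tag{6}$$

## V. Market Analysis

### A. Comparison of the Day-ahead MPM Policy with a Standard Market

The superscript "std" denotes the equilibrium (5). Theorems 3 and 4, together with $\Pi=P-C$ and $C\ge C^*$, extend the main comparison of [1] to heterogeneous generators.

**Corollary 2.** *Whenever (3) holds, $\Pi^{\rm mpm}<\Pi^*<\Pi^{\rm std}$ and $P^{\rm mpm}<P^*<P^{\rm std}$.*

The ranking of social costs depends on the slopes, with the same threshold as in Corollary 1.

**Theorem 5.**

*(a) If $b^d\le b^r$ and the costs are not all equal, then*

$$\ell^{\rm mpm}<\frac1{(m+1)^2}\Big(1+\frac{\gamma^2}4\,\frac{b^d}{b^r}\Big)^2\ell^{\rm std}\ \le\ \frac4{(m+1)^2}\,\ell^{\rm std}.\tag{7}$$

*In particular, the policy strictly lowers the social cost.*

*(b) For fixed $n$ and $m$, the supremum of $\ell^{\rm mpm}/\ell^{\rm std}$ over such cost profiles tends to $(m+1)^{-2}$ as $b^d/b^r\to0$.*

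*(c) If $b^d>b^r$, then for every $m$ and all sufficiently large $n$ there is a cost profile for which (3) is strict and $\ell^{\rm std}=0<\ell^{\rm mpm}$.*

Appendix D contains the proof. In both markets, the loss is proportional to the variance of the real-time sales. To bound this variance in the standard market, we compare each generator with a fictitious one whose marginal cost equals $\lambda^*$.

We define the *price of anarchy* as the supremum of $C/C^*$ over all $n$ and all cost profiles that have an equilibrium.

**Corollary 3.** *Fix $m$ and the slopes. The price of anarchy of the standard market is infinite, even for each fixed $n\ge2$. With a day-ahead MPM policy it equals $1+\frac1{4(m+1)^2}\le\frac{17}{16}$.*

The corollary is proved in Appendix E.

### B. Numerical Illustration

The numerical study of [1] uses $n=m=4$ and $c_j=0.1$. With $b^r=10$, a day-ahead share of at least one half requires $b^d\ge35$ [1, Cor. 1].

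Now take $c=(1/30,\,0.3,\,0.3,\,0.3)$, which has the same competitive price. Then $w=(0.5,0.1,0.1,0.1)$, $u_1=1/2$, and $h_1=11/32$. An equilibrium exists only for $b^d\le320/11\approx29.1$, so every slope $b^d\ge35$ destroys it. Table I evaluates both markets at $b^d=b^r=10$.

**Table I.** Equilibrium outcomes for the heterogeneous cost profile.

| Case | $C/C^*$ | $\Pi/\Pi^*$ | $P/P^*$ | $d^d/d$ |
|---|---|---|---|---|
| Standard | 1.141 | 2.358 | 1.749 | 0.065 |
| Day-ahead MPM | 1.001 | 0.807 | 0.904 | 0.880 |

## VI. Conclusions

We solved the standard two-stage market with intercept bids for heterogeneous quadratic costs. The condition $b^d\le b^r$ is exactly what guarantees an equilibrium for all costs. It is also exactly what guarantees, over all market sizes, that day-ahead mitigation never raises the social cost. Without mitigation, it forces most demand into real time. Capacity limits, network constraints, and errors in default bids are not covered by these results.

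## Appendix A: Proof of Theorem 2

In all appendices we choose the unit of money so that $r=1$. This leaves $a$, $w_j$, and all quantities unchanged, and it gives $c_j=(1-w_j)/w_j$ and $b^d=1/(a(n-1))$. We abbreviate

$$x_j=g_j^d,\quad y_j=g_j^r,\quad X=\sum_jx_j,\quad Y=\sum_jy_j,\quad \lambda=\lambda^r,\quad \Delta=\lambda^d-\lambda^r,\quad t_j=a+\theta_j .$$

From $w_j<W<w_j+n-1$ we get $0<u_j<n/(n-1+w_j)$. Hence

$$0<w_ju_j<1,\qquad -1<\theta_j<\frac{1+(n-1)w_j}{n-1+w_j}\le\min\Big\{1,\ w_j+\frac1{n-1}\Big\}.\tag{8}$$

The real-time conditions (2) are equivalent to

$$g_j=w_j(\lambda+x_j),\qquad \lambda=\frac{d-\sum_kw_kx_k}W.\tag{9}$$

By (1) and (9), every payoff is a quadratic function of the day-ahead bids.

*Step 1: Unilateral deviations.* Let generator $j$ lower $\beta_j^d$ by $\gamma\tau$. By (1), $x_j$ changes by $\tau$, every other $x_k$ by $-\tau/(n-1)$, and $\lambda^d$ by $-a\tau$. By (9), $\lambda$ changes by $(u_j-1)\tau$, $g_j$ by $w_ju_j\tau$, and $y_j$ by $(w_ju_j-1)\tau$.

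The coefficient of $\tau^2$ in the resulting profit is

$$-a+(u_j-1)(w_ju_j-1)-\tfrac12w_j(1-w_j)u_j^2=h_j-a.$$

Using $\lambda-c_jg_j=y_j$ in the linear term, the profit changes by exactly

$$(\Delta-ax_j+\theta_jy_j)\,\tau+(h_j-a)\,\tau^2.\tag{10}$$

Next let load $l$ raise $d_l^d$ by $\tau$. Every $x_j$ changes by $\tau/n$, $\lambda^d$ by $a(n-1)\tau/n$, and $\lambda$ by $-\tau/n$. The payment $\rho_l=\Delta d_l^d+\lambda d_l$ changes by

$$\frac{n\Delta+Kd_l^d-d_l}n\,\tau+\frac Kn\,\tau^2.\tag{11}$$

A bid profile is therefore an equilibrium if and only if $a\ge h_j$ for all $j$ and

$$\Delta=ax_j-\theta_jy_j,\quad\text{equivalently}\quad ag_j=t_jy_j+\Delta\qquad(j\in\mathcal G),\tag{12}$$

$$Kd_l^d=d_l-n\Delta\qquad(l\in\mathcal L).\tag{13}$$

*Step 2: The cheapest generator is the binding one.* Since $a>0$, it suffices to show that $h_j>0$ implies $h_1\ge h_j$. Keep $W$ fixed, and regard $u=\gamma(1-w/W)$ and $h$ as functions of $w\in[w_j,w_1]$. With $\kappa=wu$ and $e=1-u$,

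$$2h=e(2-\kappa)-\kappa(1-\kappa).\tag{14}$$

By (8) and (14), $h_j>0$ forces $u_j<1$. Thus $0<u<1$ on the whole interval, and $0<\kappa<\min\{u,w\}$. Using $w\,du/dw=u-\gamma$, we obtain

$$w\frac{dh}{dw}=\kappa\Big(\kappa-\frac12-\frac e2\Big)+(1+w)(1-\kappa)(\gamma-u)\ \ge\ \kappa\Big(\kappa-\frac12\Big)+e\Big(1-\frac\kappa2-\kappa^2\Big).$$

Wherever $h>0$, we have $\kappa(1-\kappa)/2<e<1-\kappa$. The right side is affine in $e$, and its values at these two endpoints are

$$\tfrac14\kappa^2(1-\kappa+2\kappa^2)>0\qquad\text{and}\qquad 1-2\kappa+\tfrac12\kappa^2+\kappa^3\ge\tfrac5{27}.$$

The last cubic attains its minimum on $[0,1]$ at $\kappa=2/3$. So $dh/dw>0$ wherever $h>0$, which gives $h_1\ge h_j$. Hence (3) is equivalent to $a\ge h_j$ for all $j$, and the same holds with strict inequalities.

*Step 3: Solving the first-order conditions.* Assume (3). Then $t_j\ge h_j+\theta_j=\frac12w_j(1+w_j)u_j^2>0$, and so $D_j=aw_j+(1-w_j)t_j>0$.

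Day-ahead bid profiles correspond one-to-one to triples $(x,(d_l^d)_l,\lambda^d)$ with $X=\sum_ld_l^d$. We may therefore solve for outcomes instead of bids. The first equation of (9) reads $y_j=w_j\lambda-(1-w_j)x_j$. Together with (12), it is equivalent to

$$x_j=\frac{\Delta+w_j\theta_j\lambda}{D_j},\qquad y_j=\frac{aw_j\lambda-(1-w_j)\Delta}{D_j}.\tag{15}$$

Given (13) and $X+Y=d$, the day-ahead balance is equivalent to

$$KX=d-mn\Delta,\quad\text{that is,}\quad mn\Delta=Y-(n-1)aX.\tag{16}$$

Substituting (15) turns the second form into $\Delta=\eta\lambda$. The remaining equation $X+Y=d$ becomes $Z\lambda=d$.

It remains to show $Z>0$. Let $Q>0$ be the denominator of $\eta$, and put $A=\sum_jw_j/D_j>0$ and $B=\sum_jw_jt_j/D_j>0$. Since $1-(n-1)\theta_j=K-(n-1)t_j$, we have $Q\eta=aKA-(K-1)B$. As $Z=B+\eta A$,

$$QZ=aKA^2+B\Big(mn+K\sum_j\frac{1-w_j}{D_j}\Big)>0.\tag{17}$$

The conditions thus have exactly one solution. It is (5), and it has $\lambda>0$.

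*Step 4: Mixed strategies.* In real time, a generator's profit has a constant negative second derivative in its own bid. Its best response to any randomized bids is a single point, so (9) holds in every subgame.

In day-ahead, the coefficients of $\tau^2$ in (10) and (11) are constants, so taking expectations does not change them. If $a>h_1$, every best response is a single point and every equilibrium is pure. If $a<h_1$, the expected profit of generator 1 is unbounded above, so it has no best response. ∎

## Appendix B: Proof of Corollary 1

The ratio $w_j/c_j^{-1}=1-w_j$ is smallest at $j=1$, so $1/n\le w_1/W\le\sigma_1$. By (8) and (14),

$$h_1<1-u_1=\frac{nw_1/W-1}{n-1}\le\frac{n\sigma_1-1}{n-1}<1 .$$

This proves sufficiency in both statements.

Conversely, take a profile with $\sigma_1=\bar\sigma$ and multiply all costs by a factor tending to infinity. The shares do not change, while $w_1\to0$ and $w_1/W\to\bar\sigma$. Hence $h_1\to(n\bar\sigma-1)/(n-1)$, and (3) eventually fails if $a$ is below this limit. Letting $\bar\sigma\to1$ gives necessity in the second statement. ∎

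## Appendix C: Proof of Theorem 3

Note first that if $\Delta<0$, then (15) and $\lambda>0$ give $y_j>0$ for all $j$.

*Load allocation.* We must show $X<d/(1+a)$, or equivalently $aX<Y$.

If $\Delta<0$, summing (12) and using $\theta_j<1$ gives $aX=n\Delta+\sum_j\theta_jy_j<Y$.

If $\Delta\ge0$, then (16) gives $X\le d/K\le d/(1+a)$. Equality would require $n=2$ and $\Delta=0$. But for $n=2$, (4) and (8) give $\eta>0$.

In both cases the claim holds, and in particular $Y>0$.

*Real-time price.* Let $\bar y=\sum_j\sigma_jy_j$. Averaging (2) with weights $\sigma_j$ gives $\lambda=\lambda^*+\bar y$. Therefore $g_j-\sigma_jd=(\bar y-y_j)/c_j$. Since $C-C^*=\frac12\sum_jc_j(g_j-\sigma_jd)^2$, it follows that

$$\ell=\frac{\mathrm{Var}_\sigma(y)}{(\lambda^*)^2},\qquad \sum_jy_jg_j=\bar y\,d-S\,\mathrm{Var}_\sigma(y).\tag{18}$$

If $\Delta<0$, then $\bar y>0$ because every $y_j>0$. If $\Delta\ge0$, then (18) and (12) give

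$$a\bar y\,d\ge a\sum_jy_jg_j=\sum_jt_jy_j^2+\Delta Y>0.$$

Hence $\bar y>0$ and $\lambda>\lambda^*$.

*Profit and payment.* By (2) and (12), $\pi_j=\frac{c_j}2g_j^2+M_j$, where

$$M_j=\Delta x_j+y_jg_j=ax_j^2+(1-\theta_j)x_jy_j+y_j^2.\tag{19}$$

We distinguish three cases.

1. Let $a\ge1$. Since $0<1-\theta_j<2$, the quadratic form in (19) is positive definite. As $d>0$, we get $\sum_jM_j>0$, so $\Pi>C\ge C^*$.

2. Let $a<1$ and $\Delta\ge0$. By (12),
$$a\sum_jM_j=\sum_jt_jy_j^2+\Delta\big(ad+(1-a)Y\big)>0,$$
so again $\Pi>C\ge C^*$.

3. Let $a<1$ and $\Delta<0$. If $g_j\ge0$, then $M_j>0$: use the first form in (19) when $x_j<0$, and the second when $x_j\ge0$. Moreover, every generator has $\pi_j\ge0$. Indeed, it could deviate to $x_j=0$, after which (2) gives it the profit $(1+c_j/2)\tilde g_j^2$, where $\tilde g_j$ is its new output. With $g_j^+=\max\{g_j,0\}$, the Cauchy–Schwarz inequality yields
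$$\Pi>\sum_j\frac{c_j}2(g_j^+)^2\ge\frac{\big(\sum_jg_j^+\big)^2}{2S}\ge C^*.$$

Thus $\Pi>\Pi^*$ in all cases, and $P=\Pi+C>2C^*=P^*$. ∎

## Appendix D: Proof of Theorem 5

### Part (a)

Let $a\ge1$. The equilibrium exists by Corollary 1. Keep $W$, $\lambda$, and $\Delta$ at their equilibrium values. For $w\in I=(0,w_1]$, define

$$\theta(w)=\gamma(1+w)(1-w/W)-1>-1,\qquad D(w)=a+(1-w)\theta(w)>0.$$

Define $x(w)$ and $y(w)$ by (15) with $w$ in place of $w_j$, and let $g=x+y$. These continuous functions describe a fictitious generator with weight $w$. They satisfy

$$ax=\Delta+\theta y,\qquad g=w(\lambda+x),\qquad ag=(a+\theta)y+\Delta.\tag{20}$$

For $w,z\in I$ we have $\theta(w)-\theta(z)=(w-z)\phi(w,z)$, where

$$\phi(w,z)=\gamma\Big(1-\frac{1+w+z}W\Big)<1-\frac{\gamma(w+z)}W.\tag{21}$$

The inequality uses $W<n$. From (20),

$$y(w)-y(z)=(w-z)\frac{g(z)}z-(1-w)\big(x(w)-x(z)\big),$$

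$$a\big(x(w)-x(z)\big)=\theta(w)\big(y(w)-y(z)\big)+(w-z)\phi(w,z)\,y(z).$$

Eliminating $x(w)-x(z)$ gives

$$y(w)-y(z)=\frac{w-z}{D(w)}\Big[\frac{a\,g(z)}z-(1-w)\phi(w,z)\,y(z)\Big].\tag{22}$$

**Lemma 1.** *There is $z\in I$ such that $y(z)=\bar y$ and $a\,g(z)\ge(1-w_j)\phi(w_j,z)\,\bar y$ for all $j$.*

*Proof.* If $y(z)=\bar y$, then (20) gives

$$\frac{g(z)}z-g(z)=\lambda-\bar y=\lambda^*,\tag{23}$$

so $g(z)>0$. Also $\bar y>0$ by Appendix C. It therefore suffices to find such a $z$ with

$$\big(a+\theta(z)\big)\bar y+\Delta\ \ge\ \phi(w_j,z)\,\bar y\qquad\text{whenever }\phi(w_j,z)>0.\tag{24}$$

*Case $\Delta\ge0$.* Since $\bar y$ is an average of the values $y(w_j)$, some $z\in[w_n,w_1]$ has $y(z)=\bar y$. Then (24) follows from

$$a+\theta(z)\ge\gamma(1+z)(1-z/W)>\phi(w_j,z).$$

*Case $\Delta<0$.* By (16), $X>0$, so some $x_j$ is positive. The sign of $x(w)$ is that of $\Delta+\lambda f(w)$, where $f(w)=w\theta(w)$, and it is negative near $w=0$. Let $s\in I$ be the smallest zero of $x$. Then

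$$y(s)=g(s)=s\lambda,\qquad -\Delta=s\lambda\,\theta(s),\qquad \theta(s)>0,\qquad f'(s)\ge0 .$$

We first show $\bar y>s\lambda$, by the monotonicity argument behind Chebyshev's sum inequality. Put

$$\omega_j=\frac{w_j(w_j-s)}{D_j},\qquad H(w)=\phi(w,s)+\frac{\theta(s)}w,\qquad F(w)=\frac a{1-w}-s\,\phi(w,s).$$

We have $f(w)-f(s)=w(w-s)H(w)$. Hence (15), and (22) with $z=s$, give

$$x_j=\lambda\,\omega_jH(w_j),\qquad c_j^{-1}(y_j-s\lambda)=\lambda\,\omega_jF(w_j).\tag{25}$$

The function $H$ is decreasing, with $H(s)=f'(s)/s\ge0$. The function $F$ is increasing, and it is positive because $a\ge1$ and $\phi<1$. Since $\omega_j$ has the sign of $w_j-s$, summing (25) yields

$$0<X\le\lambda H(s)\sum_j\omega_j,\qquad S(\bar y-s\lambda)\ge\lambda F(s)\sum_j\omega_j .$$

The first relation forces $\sum_j\omega_j>0$. The second then gives $\bar y>s\lambda$.

Choose $k$ with $y_k\ge\bar y$. By (25) and $F>0$, we have $w_k>s$. So some $z\in(s,w_k]$ has $y(z)=\bar y$. Since $-\Delta<\theta(s)\bar y$,

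$$\big(a+\theta(z)\big)\bar y+\Delta>\big(1+\theta(z)-\theta(s)\big)\bar y=\big(1+(z-s)\phi(z,s)\big)\bar y .$$

If $\phi(w_j,z)>0$, then $W>1+z$, and hence $\phi(z,s)>-\gamma s/W$. Using $s(z-s)<z$ and (21),

$$1+(z-s)\phi(z,s)>1-\gamma z/W>\phi(w_j,z).$$

This proves (24). ∎

Take $z$ from Lemma 1. By (23), the bracket in (22) at $w=w_j$ equals

$$a\lambda^*+a\,g(z)-(1-w_j)\phi(w_j,z)\,\bar y\ \ge\ a\lambda^*.$$

Thus $|y_j-\bar y|\ge a\lambda^*|w_j-z|/D_j$. By (8),

$$D_j<a+(1-w_j)\Big(w_j+\frac1{n-1}\Big)\le a+\frac{\gamma^2}4.$$

The costs are not all equal, so some $w_j\ne z$. Now (18) gives

$$\Big(1+\frac{\gamma^2}{4a}\Big)^2\ell^{\rm std}>\sum_j\sigma_j(w_j-z)^2\ge\mathrm{Var}_\sigma(w)=(m+1)^2\,\ell^{\rm mpm}.$$

Since $\gamma\le2$ and $a\ge1$, this proves (7).

### Part (b)

Part (a) bounds the limit superior. For the other direction, fix weights $w_j$ that are not all equal and let $a\to\infty$. Then $D_j/a\to1$ and $\eta$ stays bounded, so $Z\to W$ and $y_j\to w_jd/W$. By (18) and (6),

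$$\frac{\ell^{\rm mpm}}{\ell^{\rm std}}\to\frac{(W/S)^2}{(m+1)^2}.$$

Since $S=\sum_jw_j/(1-w_j)$, the ratio $W/S$ is arbitrarily close to one when the weights are small.

### Part (c)

Let $a<1$. Choose $p\in(a,1)$ so close to one that $q^*=1-a/p$ lies in $(0,p)$. Let $J\subset(0,p)$ be a compact interval with $q^*$ in its interior. For $q\in J$, choose costs such that $w_1=\dots=w_{n-1}=p$ and $w_n=q$.

Let $n\to\infty$ with $m$ fixed. All limits below are uniform in $q\in J$. We have $u_j\to1$, $\theta_j\to w_j$, and $h_1\to-p(1-p)/2<0$, so (3) is strict for large $n$.

After division by $n^2$, the numerator and denominator of $\eta$ tend to $-ap^2/D_p$ and $a/D_p$, where $D_p=a+p(1-p)$. Thus $\eta\to-p^2$, and (15) gives

$$\frac{y_1-y_n}\lambda\ \to\ p-\frac{aq+(1-q)p^2}{a+q(1-q)}=\frac{(p-q)\big(a-p(1-q)\big)}{a+q(1-q)}.$$

The limit has opposite signs at the two ends of $J$. For each large $n$ the left side is continuous in $q$, so it vanishes at some $q\in J$. There all $y_j$ are equal, and $\ell^{\rm std}=0$ by (18). Since $q\ne p$, (6) gives $\ell^{\rm mpm}>0$. ∎

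## Appendix E: Proof of Corollary 3

Fix $n$ and a profile $c$, and use the costs $\epsilon c$ with $\epsilon\to0$. Then $w_j,u_j,\theta_j\to1$, $D_j\to a$, and $h_1\to0$. The standard market therefore has an equilibrium for small $\epsilon$.

By (17), $Z$ has a positive limit. All its summands in (4) have the same limit, so $g_j\to d/n$. Therefore

$$\frac{C^{\rm std}}{C^*}\to\frac1{n^2}\Big(\sum_jc_j\Big)\Big(\sum_jc_j^{-1}\Big)\ge\frac{c_n}{n^2c_1},$$

which is unbounded over profiles.

Under the policy, $w_j\in(0,1)$ implies $\mathrm{Var}_\sigma(w)<1/4$, so (6) gives the upper bound. To approach it, fix $w_1$ and set $c_j=(n-1)c_1$ for $j\ge2$. Then $\sigma_1=1/2$, and $w_j\to0$ for $j\ge2$ as $n\to\infty$. Hence $\mathrm{Var}_\sigma(w)\to w_1^2/4$, and letting $w_1\to1$ completes the proof. ∎
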